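\documentclass{article}
\usepackage[letterpaper, margin=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\WB}{W_{D_\phi}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}

\title{The radius of Wasserstein-Bregman ambiguity sets\\ via nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The radius of a data-driven ambiguity set is dictated by the divergence between a distribution and its empirical version. We determine the expected size of this quantity for Wasserstein-Bregman divergence, for every convex generator with integrable gradient and every sample size. For a density bounded above and below on a convex body, it is equivalent to an explicit average of Bregman nearest-neighbor costs. The constants depend only on the dimension and the ratio of the density bounds. No smoothness or strong convexity is assumed. It follows that the Ajtai-Koml\'os-Tusn\'ady rates hold uniformly over Lipschitz generators, and that the quadratic generator is a worst one. We also characterize the generators that have the parametric radius $1/n$, and show that strictly convex ones exist in every dimension. The same formula gives the order of the bias of the empirical quadratic transport cost for an arbitrary compactly supported target.
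\end{abstract}

\section{Introduction}

Distributionally robust stochastic optimization (DRSO) protects a decision against all distributions in a ball around the empirical distribution $\hat\PP_n$. The ball has to contain the true distribution $\PP$. Before a divergence can be used in this way, one therefore needs to know how far apart it places $\PP$ and $\hat\PP_n$.

Guo, Hong and Yang \cite{GHY} proposed the \textit{Wasserstein-Bregman divergence} $\WB$, the optimal transport cost whose ground cost is the Bregman divergence $D_\phi$ of a convex function $\phi$. They proved concentration and limit theorems for $D_\phi$ in finite-dimensional models. For $\WB$ they proved continuity and differentiability in a parameter, but no sampling result. They closed by asking how $\phi$ should be selected, and whether a Bregman ground cost has a definite advantage over a metric.

If the Hessian of $\phi$ is bounded above and below, then $\WB$ is comparable to the squared Wasserstein distance $W_2^2$, and the choice of $\phi$ changes only constants. To compare generators one needs estimates that remain sharp when the Hessian degenerates, blows up, or does not exist. The usual tools are then missing. There is no triangle inequality for $D_\phi$, no uniform ellipticity, and no fixed family of cubes adapted to the cost.

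We study two questions:
\begin{itemize}
\item For a given generator, how large is $\WB(\PP,\hat\PP_n)$?
\item Which generators are the worst, and can any of them avoid the curse of dimensionality?
\end{itemize}

Let $X,X_1,X_2,\dots$ be iid from a density bounded above and below on a convex body in $\RR^d$. We obtain the following answers.
\begin{itemize}
\item With constants that depend neither on $\phi$ nor on $n$,
\[
\EE\,\WB(\PP,\hat\PP_n)\;\asymp\;\EE\min_{i\le n}D_\phi(X_i,X)\;+\;\frac1n\sum_{k=1}^n\EE\min_{i\le k}D_\phi(X,X_i).
\]
No transport problem appears on the right, and the two orders of the arguments play different roles. The same formula holds for the matching of two independent samples. For Lipschitz generators we add a Bernstein-type concentration inequality.
\item For every Lipschitz generator the rate is at most $1/n$ if $d=1$, $(\log n)/n$ if $d=2$, and $n^{-2/d}$ if $d\ge3$. These rates are attained as soon as the Hessian is nonsingular on a set of positive measure.
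\item The rate is $O(1/n)$ if and only if the series $\sum_k\EE\min_{i\le k}D_\phi(X,X_i)$ converges. In every dimension this holds for an explicit strictly convex $C^1$ generator. For $d\geq 2$ it never holds for $W_2^2$.
\end{itemize}

\subsection{Related Work}

\paragraph{Transport with Bregman Costs.}
Carlier and Jimenez \cite{CJ} studied Monge's problem for these costs, and Kainth, Rankin and Wong \cite{KRW} developed their geometry. On the real line, $\WB$ has a quantile representation \cite{PV}, which has been used to solve robust problems over balls of a given radius \cite{JZZ,LVB}. Our subject is the radius itself.

\paragraph{Empirical Transport Costs.}
The rates for the Euclidean cost are classical \cite{AKT,FG,AST}. For smooth, strongly convex potentials, the excess transport cost caused by sampling has the same order \cite{MBNW}. In that setting Xu \cite{Xu} has found its expansion in the plane, and Gonz\'alez-Sanz, Mordant and Sheng \cite{GMS} have found fast rates for the potentials. Without regularity, Chizat et al.\ \cite{Chizat} bound the absolute error by $n^{-1/2}$ for $d\le3$, by $n^{-1/2}\log n$ for $d=4$ and by $n^{-2/d}$ for $d\ge5$. Hundrieser, Staudt and Munk \cite{HSM} improve such bounds when one of the measures has low dimension. To our knowledge, no two-sided estimate valid for all convex potentials was known. Even its consequence for Lipschitz generators improves the bias bound given by \cite{Chizat} in dimensions $2$, $3$ and $4$, for the densities considered here.

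\paragraph{Methods.}
Propositions \ref{aubin} and \ref{geometry} are real-variable versions of inequalities from K\"ahler geometry: the comparison of Aubin's functionals \cite{Aubin} and the quasi-triangle inequality of \cite{BBEGZ}. Berman \cite{Berman} used such tools for the stability of optimal transport; see also \cite{DM}. Linearizing a matching cost into a negative Sobolev norm is the approach of \cite{AST}. Our eigenvalue count combines Rumin's use of Bessel's inequality \cite{Rumin,Frank} with the truncation method of \cite{BCLS}. The new steps are to compare the cost of inserting one atom with nearest-neighbor costs, uniformly in the generator, and to add up these costs along a martingale whose generator changes at every step.

\section{Background}

Throughout, $\Omega\subset\RR^d$ is bounded, open and convex, and $\PP$ has a density $p$ on $\Omega$ with
\[
\sup_\Omega p\le\Lambda\inf_\Omega p .
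\]
The variables $X,X_1,X_2,\dots$ are iid with law $\PP$, and $\hat\PP_n=\frac1n\sum_{i\le n}\delta_{X_i}$. We write $\mu f=\int f\,d\mu$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ are positive and depend only on $d$ and $\Lambda$.

\subsection{Bregman Divergence}

\begin{definition}
A generator is a convex function $\phi:\Omega\to\RR$ with $\EE|\nabla\phi(X)|<\infty$. For $x\in\Omega$ and a point of differentiability $y$, put
$D_\phi(x,y)=\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}$. The nearest-neighbor costs of $\phi$ are
\[
e_k(\phi)=\EE\min_{i\le k}D_\phi(X,X_i),\qquad e_k^*(\phi)=\EE\min_{i\le k}D_\phi(X_i,X).
\]
\end{definition}

Polyhedral functions are generators, and so is the entropy on the simplex. Both sequences of costs are nonincreasing in $k$.

\paragraph{Regular Generators.}
Call $\phi$ \textit{regular} if it extends to a smooth function on $\RR^d$ with positive definite Hessian. Every generator is a limit of regular ones in $W^{1,1}(\Omega)$. Indeed, $\inf_{y\in\Omega}(\phi(y)+L|x-y|)$ is convex and $L$-Lipschitz, and it agrees with $\phi$ to first order wherever $|\nabla\phi|\le L$. It therefore tends to $\phi$ in $W^{1,1}$ as $L\to\infty$. Now mollify and add $\epsilon|x|^2$. If $\phi$ is Lipschitz, the approximations converge uniformly, and their gradients converge boundedly almost everywhere.

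\paragraph{Energy.}
For a regular generator $\alpha$ and a Lipschitz function $v$, put
\[
|\nabla v|_\alpha^2=\ip{(\nabla^2\alpha)^{-1}\nabla v}{\nabla v},\qquad \En_\alpha(v)=\PP|\nabla v|_\alpha^2 .
\]
For vector-valued $v$ we sum over the components. By the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\ip{\nabla v}{\theta}^2\le\ip{\nabla^2\alpha\,\theta}{\theta}\,|\nabla v|_\alpha^2\qquad(\theta\in\RR^d).
\end{equation}

\subsection{Wasserstein-Bregman Divergence}

\begin{definition}[\cite{GHY}]
If $\phi$ is differentiable $\QQ$-almost everywhere, then
$\WB(\PP,\QQ)=\inf_{\gamma}\int D_\phi(x,y)\,d\gamma(x,y)$, where $\gamma$ ranges over the set $\Pi(\PP,\QQ)$ of couplings of $\PP$ and $\QQ$.
\end{definition}

\paragraph{Potentials.}
A \textit{potential} is a Lipschitz convex function $\alpha$ on $\Omega$. Let $\rho_\alpha$ be the law of $\nabla\alpha(X)$, and put
\[
\alpha^*(z)=\sup_{x\in\Omega}[\ip xz-\alpha(x)],\qquad c_\alpha(x,z)=\alpha(x)+\alpha^*(z)-\ip xz\ge0 .
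\]
Then $c_\alpha(x,\nabla\alpha(y))=D_\alpha(x,y)$. The letters $\mu,\nu,\rho$ denote compactly supported probability measures on $\RR^d$. By Brenier's theorem \cite{Brenier}, each $\nu$ equals $\rho_\beta$ for a potential $\beta$, unique up to a constant. Moreover, $(X,\nabla\beta(X))$ attains $\MC(\nu)=\max_{\gamma\in\Pi(\PP,\nu)}\int\ip xz\,d\gamma$. For $\nu=\rho_\beta$ define
\[
B(\nu,\rho_\alpha)=\min_{\gamma\in\Pi(\PP,\nu)}\int c_\alpha\,d\gamma
=\PP\alpha+\nu\alpha^*-\MC(\nu)=\EE\, c_\alpha(X,\nabla\beta(X)).
\]
This is convex in $\nu$. For Lipschitz $\phi$ we have $\WB(\PP,\QQ)=B((\nabla\phi)_\#\QQ,\rho_\phi)$.

To an ordered pair $(\alpha,\beta)$ of potentials we attach
\begin{equation}\label{pair}
g=\alpha^*-\beta^*,\qquad u=g\circ\nabla\alpha,\qquad h(x)=c_\beta(x,\nabla\alpha(x))\ge0,\qquad J=\PP h=B(\rho_\alpha,\rho_\beta).
\end{equation}
The function $g$ is bounded and $\diam(\Omega)$-Lipschitz. We have $h=\beta-\alpha-u$, so that
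\begin{equation}\label{change}
c_\beta(x,z)=c_\alpha(x,z)+h(x)+u(x)-g(z).
\end{equation}

\paragraph{Bias-Variance Decomposition.}
The definition gives $B(\nu,\rho_\alpha)-B(\nu,\rho_\beta)=(\nu-\rho_\alpha)g-J$. Hence
\begin{equation}\label{dual}
B(\nu,\rho_\alpha)=\max_\beta\,[(\nu-\rho_\alpha)g-J],
\end{equation}
and the maximum is attained when $\rho_\beta=\nu$. Since the same difference is affine in $\nu$, a random measure $\nu$ with mean $\mu$ satisfies
\begin{equation}\label{pyth}
\EE B(\nu,\rho)=\EE B(\nu,\mu)+B(\mu,\rho).
\end{equation}

\paragraph{Quasi-Metric Structure.}
Although $D_\phi$ can be very far from a metric, $B$ is always a quasi-metric.

\begin{proposition}\label{aubin}
Let $\alpha,\beta$ be potentials, and let $\alpha_t$ be the convex conjugate of $\psi_t=(1-t)\alpha^*+t\beta^*$. Then
\[
B(\rho_\beta,\rho_\alpha)\le d\Lambda J,\qquad \PP(\alpha_t-\alpha-tu)\lesssim t^2J\quad(0\le t\le\tfrac12).
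\]
\end{proposition}

\begin{proof}
The functions $\psi_0,\psi_1$ are Lipschitz, and they differ from the support function of $\Omega$ by bounded functions. First replace them by their convolutions with a Gaussian of small variance, keeping the notation. They are not affine along any line, so their Hessians become positive definite. Then $\nabla\psi_t$ is a diffeomorphism of $\RR^d$ onto $\Omega$, with inverse $z_t=\nabla\alpha_t$. Since $\psi_t=\psi_0-tg$,
\[
\partial_t\alpha_t=g(z_t),\qquad\partial_t^2\alpha_t=\ip{(\nabla^2\psi_t)^{-1}\nabla g}{\nabla g}(z_t).
\]
After the substitution $x=\nabla\psi_t(z)$, the integral of $\partial_t^2\alpha_t$ over $\Omega$ is
\[
q(t)=\int_{\RR^d}\ip{\cof(\nabla^2\psi_t)\nabla g}{\nabla g}\,dz .
\]
Taylor's formula and Tonelli's theorem give
\begin{equation}\label{taylor}
\int_\Omega(\alpha_t-\alpha_0-tg(z_0))\,dx=\int_0^t(t-s)q(s)\,ds,\qquad
\int_\Omega(\alpha_0-\alpha_1+g(z_1))\,dx=\int_0^1s\,q(s)\,ds .
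\end{equation}

For a positive definite matrix $H$ and a unit vector $\theta$, the number $\ip{\cof(H)\theta}{\theta}$ is the determinant of the compression of $H$ to $\theta^\perp$. It is increasing in $H$ and homogeneous of degree $d-1$. Thus $q(s)/s^{d-1}$ is nonincreasing, and $q(s)/(1-s)^{d-1}$ is nondecreasing.

The function $(d(1-s)-s)s^{d-1}$ has integral zero on $[0,1]$ and changes sign once, from positive to negative. The first monotonicity therefore gives
\[
\int_0^1s\,q(s)\,ds\le d\int_0^1(1-s)q(s)\,ds .
\]
The second gives $q(s)\le4^{d-1}q(s')$ for $s\le\frac12\le s'\le\frac34$. Hence, for $t\le\frac12$,
\[
\int_0^t(t-s)q(s)\,ds\lesssim t^2\int_0^1(1-s)q(s)\,ds .
\]

Now let the variance tend to zero. The functions $\psi_t$, $g$ and $\alpha_t$ converge uniformly, and $z_0,z_1$ converge almost everywhere. The integrands on the left of \eqref{taylor} converge boundedly to $\alpha_t-\alpha-tu$ and $c_\alpha(x,\nabla\beta(x))$. The first of these equals $h$ when $t=1$. Both are nonnegative, so replacing $dx$ by $d\PP$ costs a factor $\Lambda$ in each inequality.
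\end{proof}

\begin{proposition}\label{geometry}
The following inequalities hold.
\begin{enumerate}
\item[(a)] $B(\nu,\mu)\lesssim B(\mu,\nu)$.
\item[(b)] $s^2B(\nu,\mu)\lesssim B(\mu+s(\nu-\mu),\mu)$ for $0\le s\le1$.
\item[(c)] $B(\mu-\sigma,\mu)\lesssim B(\mu+\sigma,\mu)$ whenever $\mu\pm\sigma$ are probability measures.
\item[(d)] $B(\nu,\mu)\lesssim B(\nu,\rho)+B(\mu,\rho)$.
\item[(e)] For a finite set $S\subset\RR^d$ put $e(S,\alpha)=\int\min_{z\in S}c_\alpha(x,z)\,d\PP(x)$. Then $e(S,\alpha)\lesssim e(S,\beta)+B(\rho_\alpha,\rho_\beta)$.
\item[(f)] If $\alpha$ is regular, then $\En_\alpha(u)\lesssim J$ in the notation \eqref{pair}.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is in Proposition \ref{aubin}. For (b), write $\mu=\rho_\alpha$, $\nu=\rho_\beta$ and $\nu_s=\mu+s(\nu-\mu)$. Put $I=(\nu-\mu)g=B(\nu,\mu)+J$. Fenchel's inequality gives $\MC(\nu_s)\le\PP\alpha_t+\nu_s\psi_t$. So, with $C\ge1$ and $t\le\frac12$,
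\[
B(\nu_s,\mu)\ge stI-\PP(\alpha_t-\alpha-tu)\ge(st-Ct^2)I .
\]
Take $t=s/(2C)$. For (c), parts (a), (b) and convexity give
\[
B(\mu-\sigma,\mu)\lesssim B(\mu,\mu-\sigma)\le B(\mu+\sigma,\mu-\sigma)\lesssim B(\mu-\sigma,\mu+\sigma)\lesssim B(\mu,\mu+\sigma)\lesssim B(\mu+\sigma,\mu).
\]
For (d), put $\bar\mu=(\mu+\nu)/2$. By (b), (a) and \eqref{pyth},
\[
B(\nu,\mu)\lesssim B(\bar\mu,\mu)\lesssim B(\mu,\bar\mu)\le B(\mu,\rho)+B(\nu,\rho).
\]
Part (e) follows from (d), since $e(S,\alpha)$ is the minimum of $B(\nu,\rho_\alpha)$ over all $\nu$ supported in $S$.

For (f), note that $\alpha_t(x)\ge\alpha(x)+tu(y)-D_\alpha(x,y)$ for every $y\in\Omega$. At a point of differentiability of the Lipschitz function $u$, choose $y=x+t(\nabla^2\alpha(x))^{-1}\nabla u(x)$. This gives $\alpha_t-\alpha-tu\ge\frac12t^2|\nabla u|_\alpha^2+o(t^2)$. Apply Fatou's lemma and Proposition \ref{aubin}.
\end{proof}

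\section{Main Results}

Fix a generator $\phi$, abbreviate $e_k=e_k(\phi)$ and $e_k^*=e_k^*(\phi)$, and put
\[
a_n=\EE\,\WB(\PP,\hat\PP_n),\qquad r_n=e_n^*+\frac1n\sum_{k=1}^ne_k .
\]

\begin{theorem}\label{main}
There are constants $c,C>0$, depending only on $d$ and $\Lambda$, such that for every generator $\phi$ and every $n\ge1$,
\[
c\,r_n\le\EE\,\WB(\PP,\hat\PP_n)\le C\,r_n .
\]
\end{theorem}

The proof takes the next two subsections. Adding $f$ to $\phi$ changes $D_\phi(x,y)$ by at most $|f(x)|+|f(y)|+\diam(\Omega)|\nabla f(y)|$. Hence $a_n$, $e_k$ and $e_k^*$ are continuous in $\phi$ for the $W^{1,1}$ norm, and in these two subsections we may assume that $\phi$ is regular. Write
\[
\rho=\rho_\phi,\qquad Z_i=\nabla\phi(X_i),\qquad\hat\rho_n=\frac1n\sum_{i\le n}\delta_{Z_i},
\]
so that $a_n=\EE B(\hat\rho_n,\rho)$. Note that for any potential $\alpha$, the cost $e_k(\alpha)$ is the mean of $e(S,\alpha)$ when $S$ consists of $k$ independent draws from $\rho_\alpha$.

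\subsection{Lower Bound for Wasserstein-Bregman Divergence}

We begin with the cost of inserting a single atom.

\begin{lemma}\label{insert}
Let $\alpha$ be a potential, $Z\sim\rho_\alpha$, and $m\ge1$ an integer. Then
\[
\EE B\Big(\rho_\alpha+\frac{\delta_Z-\rho_\alpha}{m},\rho_\alpha\Big)\gtrsim\frac1{m^2}\sum_{k=1}^me_k(\alpha).
\]
\end{lemma}

\begin{proof}
Since $\EE B(\delta_Z,\rho_\alpha)=e_1(\alpha)$, Proposition \ref{geometry}(b) accounts for the term $k=1$.

For the other terms, fix a point of differentiability $x_0$. Put $s=1/m$ and $\nu=(1-s)\rho_\alpha+s\delta_{\nabla\alpha(x_0)}$. Translate so that $x_0=0$ and $\alpha(0)=0$. Let
\[
\tau(y)=D_\alpha(0,y)=\alpha^*(\nabla\alpha(y)),\qquad b=b(t)=\PP(\tau\le t).
\]
By convexity, $\tau$ is nondecreasing along rays from $0$. For almost every $x$, the nonnegative function $\lambda\mapsto c_\alpha(\lambda x,z)/\lambda$ has derivative $(\tau(\lambda x)-\alpha^*(z))/\lambda^2$ almost everywhere on $(0,1)$. Integrating over the final interval on which this derivative is positive, we get
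\begin{equation}\label{ray}
c_\alpha(x,z)\ge\int_0^1\big(\tau(\lambda x)-\alpha^*(z)\big)_+\,d\lambda .
\end{equation}

Let $(X,Z')$ be any coupling of $\PP$ and $\nu$. For $t\ge0$ we have $\Pr(\alpha^*(Z')\le t)=b+s(1-b)$. The set $\{x\in\Omega:\tau(\lambda x)\le t\}$ contains $\{\tau\le t\}$ up to a null set, and its volume is larger by a factor of at most $\lambda^{-d}$. Its probability is therefore at most $b+\Lambda(\lambda^{-d}-1)b$. By \eqref{ray},
\begin{align*}
\EE c_\alpha(X,Z')&\ge\int_0^\infty\!\!\int_0^1\Pr\big(\alpha^*(Z')\le t<\tau(\lambda X)\big)\,d\lambda\,dt\\
&\ge\int_0^\infty\!\!\int_0^1\big(s(1-b)-\Lambda(\lambda^{-d}-1)b\big)_+\,d\lambda\,dt .
\end{align*}
The last integrand is at least $s(1-b)/2$ when $1-\lambda\le c\,s(1-b)/(b+s)$. Hence
\[
B(\nu,\rho_\alpha)\gtrsim s^2\int_0^\infty\frac{(1-b)^2}{b+s}\,dt\ge\frac{s^2}2\sum_{k=2}^m\int_0^\infty(1-b)^k\,dt
=\frac{s^2}2\sum_{k=2}^m\EE\min_{i\le k}D_\alpha(x_0,X_i).
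\]
Average over $x_0\sim\PP$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $m\ge2$, and let $\phi_m$ be the potential of $\hat\rho_m$. Given $\hat\rho_m$, the point $Z_m$ has law $\hat\rho_m$, and
\[
\hat\rho_{m-1}=\hat\rho_m-\frac{\delta_{Z_m}-\hat\rho_m}{m-1}.
\]
Proposition \ref{geometry}(c) compares this deletion with an insertion. So \eqref{pyth} and Lemma \ref{insert} give
\[
a_{m-1}-a_m=\EE B(\hat\rho_{m-1},\hat\rho_m)\gtrsim\frac1{m^2}\sum_{k=1}^{m-1}\EE e_k(\phi_m).
\]
In particular, $a_m$ is nonincreasing.

Draw $k$ indices from $\{1,\dots,m\}$ with replacement, and let $S$ be the set of corresponding points $Z_i$. Given the indices, $S$ consists of at most $k$ iid points from $\rho$. By Proposition \ref{geometry}(e) and (a),
\[
e_k\le\EE e(S,\phi)\lesssim\EE e(S,\phi_m)+a_m=\EE e_k(\phi_m)+a_m .
\]
For $n<m\le2n$ we conclude that $\sum_{k\le n}e_k\lesssim n^2(a_{m-1}-a_m)+na_n$. Averaging over these $n$ values of $m$ gives $\sum_{k\le n}e_k\lesssim na_n$.

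It remains to bound $e_n^*$. Since $e_1^*=a_1$, assume $n\ge2$. For $m\le n$, the conditional mean of $\hat\rho_n$ given $Z_1,\dots,Z_m$ is $\rho+\frac mn(\hat\rho_m-\rho)$. Jensen's inequality and Proposition \ref{geometry}(b) yield
\begin{equation}\label{doubling}
a_m\lesssim(n/m)^2a_n\qquad(m\le n).
\end{equation}
Let $F_y^{-1}$ be the quantile function of $D_\phi(X,y)$, and put $\Gamma(s)=\int\!\int_0^sF_y^{-1}(t)\,dt\,d\PP(y)$. The inner integral is the least cost of sending mass $s$ from $\PP$ to $y$. Hence $a_m\ge m\Gamma(1/m)$. Taking $m=\min(n,\lfloor1/s\rfloor)$ in \eqref{doubling} gives $\Gamma(s)\lesssim(1+ns)^3a_n/n$ for $0<s\le 1$. The minimum of $n$ uniform variables has density $n(1-s)^{n-1}$, so integration by parts gives
\begin{equation}\label{gamma}
e_n^*=\int_0^1\Gamma(s)\,n(n-1)(1-s)^{n-2}\,ds .
\end{equation}
Inserting the bound on $\Gamma$, we get $e_n^*\lesssim a_n$.
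\end{proof}

\subsection{Upper Bound for Wasserstein-Bregman Divergence}

Put $A=2^d\Lambda$. By a \textit{$k$-kernel} we mean a Markov kernel $Kv(x)=\int K(x,y)v(y)\,d\PP(y)$ on $\Omega$ with
\[
K(x,y)\le Ak,\qquad\int K(x,y)\,d\PP(x)\le A .
\]
Moving halfway to a nearest neighbor produces such kernels. They will take the place of heat smoothing.

\begin{lemma}\label{poincare}
Let $\alpha$ be regular. For each $k\ge1$ there are a $k$-kernel $K_k$ and a bounded function $\omega_k>0$ such that, for every Lipschitz $v$,
\[
\PP\omega_k\lesssim e_k(\alpha),\qquad\int\frac{(v-K_kv)^2}{\omega_k}\,d\PP\lesssim\En_\alpha(v).
\]
Also, $\omega_0(x)=\int\ip{x-y}{\nabla\alpha(x)-\nabla\alpha(y)}\,d\PP(y)$ satisfies $\PP\omega_0=2e_1(\alpha)$ and $\int(v-\PP v)^2/\omega_0\,d\PP\lesssim\En_\alpha(v)$.
\end{lemma}

\begin{proof}
Let $Y(x)$ be the point among $X_1,\dots,X_k$ that minimizes $D_\alpha(x,\cdot)$, with ties broken by index. Differences of these costs are affine in $x$. So the cell $\{Y=X_i\}$ is convex, and it contains $X_i$. Put
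\[
T(x)=\frac{x+Y(x)}2,\qquad K_kv(x)=\EE v(T(x)).
\]
The law of $Y(x)$ is at most $k\PP$, so the law of $T(x)$ is at most $Ak\PP$. The map $T$ sends each cell into itself with Jacobian $2^{-d}$, so $T_\#\PP\le A\PP$. Thus $K_k$ is a $k$-kernel.

Fix the sample, a cell, and a unit vector $\theta$. Parametrize the corresponding ray of the cell by $X_i+s\theta$, $0<s<R$. On this ray put
\[
f(s)=D_\alpha(X_i+s\theta,X_i),\qquad\omega(s)=\int_{s/2}^sf''(t)(R-t)\,dt .
\]
By \eqref{cs} and the Cauchy-Schwarz inequality,
\[
\frac{(v(s)-v(s/2))^2}{\omega(s)}\le\int_{s/2}^s\frac{|\nabla v|_\alpha^2(t)}{R-t}\,dt .
\]
Now use Fubini's theorem and $\int_t^{\min(2t,R)}s^{d-1}ds\le(2t)^{d-1}(R-t)$. We obtain
\begin{align*}
\int_0^R\frac{(v(s)-v(s/2))^2}{\omega(s)}s^{d-1}ds&\le2^{d-1}\int_0^R|\nabla v|_\alpha^2(t)\,t^{d-1}dt,\\
\int_0^R\omega(s)s^{d-1}ds&\le2^{d-1}\int_0^Rf''(t)(R-t)^2t^{d-1}dt\le2^d\int_0^Rf(s)s^{d-1}ds .
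\end{align*}
The last step uses $f(s)=\int_0^s(s-t)f''(t)\,dt$. Integrating over $\theta$ and summing over the cells gives
\[
\int\frac{(v-v\circ T)^2}{\omega}\,d\PP\lesssim\En_\alpha(v),\qquad\PP\omega\lesssim\int\min_{i\le k}D_\alpha(x,X_i)\,d\PP(x).
\]
Set $\omega_k=\EE\omega$, and use $(v-K_kv)^2\le\omega_k\,\EE[(v-v\circ T)^2/\omega]$.

For the last assertion, \eqref{cs} gives
\[
(v(x)-v(y))^2\le\ip{x-y}{\nabla\alpha(x)-\nabla\alpha(y)}\int_0^1|\nabla v|_\alpha^2((1-t)x+ty)\,dt .
\]
Apply the Cauchy-Schwarz inequality in $y$, and note that the law of $(1-t)X+tX_1$ is at most $A\PP$.
\end{proof}

Each inequality in Lemma \ref{poincare} uses the whole energy of $v$. The next lemma combines them without losing a factor for the number of scales.

\begin{lemma}\label{trace}
Let $\pi$ be an $n$-kernel. If $\alpha$ is regular, then
\begin{equation}\label{trace1}
\int\sup_{\En_\alpha(v)\le1}\big(\pi v(y)-\PP v\big)^2\,d\PP(y)\lesssim\sum_{k=1}^ne_k(\alpha),
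\end{equation}
where $v$ ranges over Lipschitz functions. For every potential $\alpha$ and every $s>0$, in the notation \eqref{pair},
\begin{equation}\label{trace2}
\int\sup_\beta\Big[s\big(\pi u(y)-\PP u\big)-\frac J4\Big]\,d\PP(y)\lesssim s^2\sum_{k=1}^ne_k(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: reduction to an eigenvalue count.}
By separability of $L^2(\PP)$ and monotone convergence, it suffices to prove \eqref{trace1} with $v$ restricted to an arbitrary finite-dimensional space of Lipschitz functions of mean zero. Let $(f_i)$ be an $\En_\alpha$-orthonormal basis of that space, and let $G=\sum_if_i\otimes f_i$ act on $L^2(\PP)$. The supremum then equals $\ip{\pi_y}{G\pi_y}$, where $\pi_y=\pi(y,\cdot)$. Also $\En_\alpha(Gf)=\ip f{Gf}$ for every $f$.

Choose $m$ with $4^m\le n<4^{m+1}$. For $j\ge0$ put $k_j=4^{\min(j,m)}$, $K^{(j)}=K_{k_j}$ and $\omega^{(j)}=\omega_{k_j}$. For a small constant $\delta=\delta(d,\Lambda)$ chosen below, define the bounded function
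\[
V=\frac1\delta\sum_{l\ge0}(2A)^{-l}(K^{(m)})^l\omega^{(m)}.
\]
It satisfies
\begin{equation}\label{V}
\omega^{(m)}\le\delta V,\qquad K^{(m)}V\le2AV,\qquad\PP V\le2\delta^{-1}\PP\omega^{(m)} .
\end{equation}
Regard $V$ as a multiplication operator. Since $G$ has finite rank, the positive spectrum of $G-V$ consists of finitely many eigenvalues. Let $N(t)$ count those above $t$, with multiplicity. From $G\le V+(G-V)_+$ and $\PP(\pi f)^2\le A\,\PP f^2$ we get
\begin{equation}\label{count}
\int\ip{\pi_y}{G\pi_y}\,d\PP(y)\le A^2n\,\PP V+A\int_0^\infty N(t)\,dt .
\end{equation}

\textit{Step 2: an orthonormal system.}
Fix $t>0$, and put $w=V+t$ and $N=N(t)$. If $f$ lies in the span of the corresponding $N$ eigenfunctions, then $\PP(wf^2)\le\ip f{Gf}$. So $G$ is injective on this span, and
\[
\En_\alpha(Gf)=\ip f{Gf}\le\En_\alpha(Gf)^{1/2}\Big(\int\frac{(Gf)^2}{w}\,d\PP\Big)^{1/2}.
\]
Let $v=(v_1,\dots,v_N)$ be a basis of the image of this span that is orthonormal in $L^2(w^{-1}d\PP)$. Then
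\[
\PP v=0,\qquad\int\frac{|v|^2}{w}\,d\PP=N,\qquad\En_\alpha(v)\le N .
\]

Put $\ell_j=2^j\sqrt{8At}$ and $U_j=\{\ell_j\le|v|<2\ell_j\}$. Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[1,2]$ and supported in $[\frac12,4]$. Let $v^{(j)}=\chi(|v|/\ell_j)v$. The map $\xi\mapsto\chi(|\xi|/\ell_j)\xi$ has a Lipschitz constant independent of $N$ and $j$, and these maps have supports with bounded overlap. Hence
\begin{equation}\label{trunc}
\sum_{j\ge0}\En_\alpha(v^{(j)})\lesssim\En_\alpha(v)\le N .
\end{equation}
Bessel's inequality in $L^2(w^{-1}d\PP)$ gives
\begin{equation}\label{bessel}
|K^{(j)}v^{(j)}(x)|^2\le\int K^{(j)}(x,y)^2w(y)\,d\PP(y)\le Ak_j\,K^{(j)}w(x).
\end{equation}

\textit{Step 3: the count.}
Call a point of $U_j$ \textit{good} if at that point
\[
4Ak_jK^{(j)}w\le|v|^2\qquad\text{and}\qquad\omega^{(j)}\le\delta w .
\]
At a good point, \eqref{bessel} gives $|v|\le2|v^{(j)}-K^{(j)}v^{(j)}|$, and so
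\[
\frac{|v|^2}{w}\le4\delta\,\frac{|v^{(j)}-K^{(j)}v^{(j)}|^2}{\omega^{(j)}} .
\]
By Lemma \ref{poincare} and \eqref{trunc}, all good points together contribute at most $C\delta N$ to $\int|v|^2/w\,d\PP$.

Consider the other points of $U_j$. If the first condition fails, then $K^{(j)}V>t$, because $|v|^2\ge8Ak_jt$. If the second fails, then $\omega^{(j)}>\delta t$. For $j<m$ we have $|v|^2/w\le32A\,4^j$ throughout $U_j$. For $j\ge m$, only the first condition can fail by \eqref{V}, and then $|v|^2/w\le8A^24^m$, again by \eqref{V}. The points of this last kind form disjoint subsets of $\{K^{(m)}V>t\}$ as $j$ varies.

Finally, consider $\{|v|<\ell_0\}$. The part where $\omega_0\le\delta t$ contributes at most $\delta\int|v|^2/\omega_0\,d\PP\le C\delta N$. The rest contributes at most $8A\,\PP(\omega_0>\delta t)$.

None of these constants depends on $\delta$. Choose $\delta$ so that the terms $C\delta N$ add up to at most $N/2$. Then
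\[
N(t)\lesssim\PP(\omega_0>\delta t)+\sum_{j=0}^m4^j\big[\PP(\omega^{(j)}>\delta t)+\PP(K^{(j)}V>t)\big].
\]
Integrate in $t$, and use $\PP K^{(j)}V\le A\,\PP V$, \eqref{V} and Lemma \ref{poincare}. The right side of \eqref{count} is then at most $C\sum_{j\le m}4^je_{4^j}(\alpha)$. Since $e_k(\alpha)$ is nonincreasing, \eqref{trace1} follows.

\textit{Step 4: general potentials.}
For regular $\alpha$, inequality \eqref{trace2} follows from \eqref{trace1}, Proposition \ref{geometry}(f) and $x\sqrt J-J/4\le x^2$. For an arbitrary potential $\alpha$, use the regular approximations of Section 2.1. For each fixed $\beta$, the functions $u$ and $h$ converge boundedly almost everywhere. So the supremum in \eqref{trace2} is at most the lower limit of the approximating suprema. Fatou's lemma and the continuity of $e_k$ finish the proof.
\end{proof}

The costs $e_n^*$ enter through the choice of the kernel $\pi$.

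\begin{lemma}\label{reverse}
For each $n$ there is an $n$-kernel $\pi$ such that, for every potential $\alpha$,
\[
\iint c_\alpha(x,\nabla\phi(y))\,\pi(y,x)\,d\PP(x)\,d\PP(y)\lesssim e_n^*+B(\rho_\alpha,\rho).
\]
\end{lemma}

\begin{proof}
Let $Y(y)$ be the point among $X_1,\dots,X_n$ that minimizes $D_\phi(\cdot,y)$, with ties broken by index. It maximizes $\ip{X_i}{\nabla\phi(y)}-\phi(X_i)$, so
\[
\ip{Y(y)-Y(y')}{\nabla\phi(y)-\nabla\phi(y')}\ge0 .
\]
Since $\nabla\phi$ is strictly monotone, $T_t(y)=(1-t)y+tY(y)$ is injective for $0\le t\le\frac12$. On each of $n$ pieces it is a dilation by $1-t$. Hence $(T_t)_\#\PP\le A\PP$. The law of $Y(y)$ is at most $n\PP$, so the laws of $T_{1/2}(y)$ form an $n$-kernel $\pi$.

Use the notation \eqref{pair} for the pair $(\phi,\alpha)$. By \eqref{change},
\[
c_\alpha(x,\nabla\phi(y))=D_\phi(x,y)+h(x)+\big(u(x)-u(y)\big).
\]
Put $x=T_{1/2}(y)$ and average over the sample and $y\sim\PP$. The first term contributes at most $e_n^*/2$ by convexity, and the second at most $AJ$. For the third, let $\theta=Y(y)-y$. Taylor's formula gives $\int_0^{1/2}\ip{\nabla^2\phi(T_t(y))\theta}{\theta}\,dt\le2D_\phi(Y(y),y)$. So by \eqref{cs},
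\[
|u(T_{1/2}(y))-u(y)|\le D_\phi(Y(y),y)+\frac12\int_0^{1/2}|\nabla u|_\phi^2(T_t(y))\,dt .
\]
The average of the right side is at most $e_n^*+A\,\En_\phi(u)$. By Proposition \ref{geometry}(f) and (a), $\En_\phi(u)\lesssim J\lesssim B(\rho_\alpha,\rho)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
We prove a weighted statement. If $w_1,\dots,w_n$ are positive with sum $1$, and $n_i$ are integers with $1\le n_i\le1/w_i$, then
\begin{equation}\label{weighted}
\EE B\Big(\sum_iw_i\delta_{Z_i},\rho\Big)\lesssim\sum_iw_ir_{n_i}.
\end{equation}
The theorem is the case $w_i=1/n$, $n_i=n$. Put
\[
s_i=\frac{w_i}{4A},\qquad\mu_i=\rho+\sum_{j\le i}s_j(\delta_{Z_j}-\rho),\qquad b_i=\EE B(\mu_i,\rho).
\]
The $\mu_i$ form a martingale of probability measures with $\mu_i\ge\rho/2$. By \eqref{pyth}, $b_i-b_{i-1}=\EE B(\mu_i,\mu_{i-1})$.

Condition on $Z_1,\dots,Z_{i-1}$. Write $\mu=\mu_{i-1}=\rho_\alpha$, $s=s_i$, $y=X_i$ and $z=Z_i$. Let $\pi$ be the $n_i$-kernel of Lemma \ref{reverse}, and put $\kappa(y)=\int c_\alpha(x,z)\pi(y,x)\,d\PP(x)$. Take any potential $\beta$, with the notation \eqref{pair}. Averaging \eqref{change} against $\pi(y,\cdot)$ and using $c_\beta\ge0$ gives
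\[
g(z)\le\kappa(y)+An_iJ+\pi u(y).
\]
Since $sAn_i\le\frac14$, $s\le\frac12$ and $\PP u=\mu g$, it follows that
\[
s(g(z)-\rho g)-J\le s\kappa(y)+\Big[s(\pi u(y)-\PP u)-\frac J4\Big]+s\big[(\mu-\rho)g-J\big].
\]
By \eqref{dual}, the maximum of the left side over $\beta$ is $B(\mu_i,\mu)$. Also by \eqref{dual}, the last bracket is at most $B(2\mu-\rho,\mu)$. This is at most $CB(\mu,\rho)$ by Proposition \ref{geometry}(c) and (a). Taking expectations and using Lemma \ref{reverse} and \eqref{trace2}, we find
\begin{equation}\label{step}
b_i-b_{i-1}\lesssim w_i(e_{n_i}^*+b_{i-1})+w_i^2\sum_{k\le n_i}\EE e_k(\alpha).
\end{equation}

Let $S$ consist of $k$ conditionally independent draws from $\mu$. Each draw is either one of the earlier $Z_j$ or, with probability at least $\frac12$, a fresh point from $\rho$. These choices are independent of the values of the points. Given the choices, $S$ is thus an iid sample from $\rho$ of size at least $1$. By Hoeffding's inequality, its size is at least $k/4$ except with probability $\exp(-k/8)$. Proposition \ref{geometry}(e) now gives
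\[
\EE e_k(\alpha)\lesssim\EE e(S,\phi)+b_{i-1}\le e_{\lceil k/4\rceil}+\exp(-k/8)\,e_1+b_{i-1}.
\]
Insert this in \eqref{step} and use $w_in_i\le1$:
\[
b_i\le(1+Cw_i)\,b_{i-1}+Cw_ir_{n_i}.
\]
Since $b_0=0$ and $\sum_iw_i=1$, iteration gives $b_n\lesssim\sum_iw_ir_{n_i}$. Finally, $\mu_n=\rho+\frac1{4A}(\sum_iw_i\delta_{Z_i}-\rho)$, so Proposition \ref{geometry}(b) gives \eqref{weighted}.
\end{proof}

The weighted bound also covers two samples. Here we use an identity of Xu \cite[Theorem 2]{Xu}, which is needed only for the next corollary. Let $c_1,\dots,c_n\in L^1(\PP)$. Let $\mathsf T(w)$ be the least cost of splitting $\PP$ into parts of masses $w_1,\dots,w_n$, where part $j$ pays $c_j$. If $X_1',\dots,X_n'$ are iid from $\PP$ and $w$ is uniform on the probability simplex, then
\[
\EE\min_{\sigma}\frac1n\sum_{i=1}^nc_{\sigma(i)}(X_i')=\EE\,\mathsf T(w),
\]
where the minimum is over permutations.

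\begin{corollary}\label{two}
Let $\hat\PP_n'$ be an independent copy of $\hat\PP_n$. For every generator,
\[
\EE\,\WB(\hat\PP_n',\hat\PP_n)\asymp r_n,\qquad\EE\,\WB(\hat\PP_n,\PP)\lesssim r_n .
\]
\end{corollary}

\begin{proof}
A transport cost is convex in each marginal. By Jensen's inequality, the two-sample mean dominates both one-sample means, so it suffices to bound it from above. By continuity we may take $\phi$ regular. With $c_j=D_\phi(\cdot,X_j)$, Xu's identity shows that the two-sample mean equals $\EE B(\sum_iw_i\delta_{Z_i},\rho)$. Condition on $w$ and apply \eqref{weighted} with $n_i=\min(n,\lfloor1/w_i\rfloor)$. By Theorem \ref{main} and \eqref{doubling}, $r_{n_i}\lesssim(1+nw_i)^2r_n$. Since $\EE(nw_i)^l\le l!$, we have $\EE\sum_iw_i(1+nw_i)^2\lesssim1$.
\end{proof}

\subsection{Concentration of Wasserstein-Bregman Divergence}

\begin{theorem}\label{conc}
Let $\phi$ be $L$-Lipschitz, and put $M=L\diam(\Omega)$ and $W=\WB(\PP,\hat\PP_n)$. Then $\Var W\lesssim Ma_n/n$, and for every $t>0$,
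\[
\Pr\Big(W>2a_n+\frac{CMt}{n}\Big)\le\exp(-t).
\]
\end{theorem}

\begin{proof}
Let $\beta$ be the potential of $\hat\rho_n$, which is $L$-Lipschitz, and use \eqref{pair} for the pair $(\phi,\beta)$. Then $J\lesssim W$ by Proposition \ref{geometry}(a). We also have $\Var_\PP(u)\lesssim MJ$. For regular $\phi$ and any potential $\beta$, this follows from Lemma \ref{poincare}, the bound $\omega_0\le2M$, and Proposition \ref{geometry}(f). It extends to Lipschitz $\phi$ by approximation with $\beta$ fixed.

By \eqref{change},
\[
g(\nabla\beta(x))=c_\phi(x,\nabla\beta(x))+h(x)+u(x).
\]
The first two terms on the right lie in $[0,2M]$, and their means under $\PP$ are $W$ and $J$. Hence
\[
\hat\PP_n(u-\PP u)^2=\PP(g\circ\nabla\beta-\PP u)^2\lesssim MW .
\]
Let $W_i'$ be obtained from $W$ by replacing $X_i$ with an independent copy $X_i'$. By \eqref{dual}, $W-W_i'\le(u(X_i)-u(X_i'))/n$. Therefore
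\[
\sum_i\EE\big[(W-W_i')_+^2\,\big|\,X_1,\dots,X_n\big]\le\frac{\hat\PP_n(u-\PP u)^2+\Var_\PP(u)}{n}\le\lambda W,\qquad\lambda=\frac{CM}n .
\]
The Efron-Stein inequality gives the variance bound. By \cite[Theorem 5]{BLM}, a function $W$ of independent variables for which the sum on the left is at most $\lambda W$ satisfies
\[
\Pr(W>\EE W+x)\le\exp\Big(-\frac{x^2}{4\lambda\EE W+2\lambda x}\Big)\qquad(x>0).
\]
Take $x=a_n+6\lambda t$.
\end{proof}

\subsection{Choice of Generator}

We first identify the worst generators. Put $\epsilon_1(n)=1/n$, $\epsilon_2(n)=(1+\log n)/n$, and $\epsilon_d(n)=n^{-2/d}$ for $d\ge3$.

\begin{theorem}\label{worst}
If $\phi$ is $L$-Lipschitz, then $a_n\lesssim L\diam(\Omega)\,\epsilon_d(n)$. If $\phi$ is any generator whose Alexandrov Hessian is nonsingular on a set of positive measure, then $\inf_na_n/\epsilon_d(n)>0$.
\end{theorem}

\begin{proof}
For the upper bound, rescale so that $L=\diam(\Omega)=1$. By Theorem \ref{main} it suffices to show that $e_k,e_k^*\lesssim k^{-2/d}$. Both are at most $\EE\min_{i\le k}\Delta(X,X_i)$, where
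\[
\Delta(x,y)=D_\phi(x,y)+D_\phi(y,x)=\ip{x-y}{\nabla\phi(x)-\nabla\phi(y)}.
\]

Let $d\ge2$. Minty's map \cite{Minty}, $F(x)=x+\nabla\phi(x)$, satisfies $\Delta(x,y)\le|F(x)-F(y)|^2$, and its image has diameter at most $3$. Let $\ell_0,\dots,\ell_k$ be the Euclidean nearest-neighbor distances among $F(X),F(X_1),\dots,F(X_k)$. The open balls of radii $\ell_i/2$ around these points are disjoint, so $\sum_i\ell_i^d\lesssim1$. H\"older's inequality and exchangeability give $\EE\ell_0^2\lesssim k^{-2/d}$.

Let $d=1$, and let $\ell$ be the distance from $X$ to the closest $X_i$. Then $\Pr(\ell>t\mid X)\le\exp(-ckt)$. Since the measure $\phi''$ has mass at most $2$,
\[
\EE\min_{i\le k}\Delta(X,X_i)\le\int\EE\big[\ell\,\mathbf 1\{|X-\xi|\le\ell\}\big]\,\phi''(d\xi)\lesssim k^{-2}.
\]

For the lower bound, let the Hessian be nonsingular at $x$. We have $D_\phi(x,y)\ge\phi(x)+\phi(y)-2\phi(\frac{x+y}2)$, and $D_\phi(x,\cdot)$ is nondecreasing along rays from $x$. So $D_\phi(x,y)\ge\kappa_x|x-y|^2$ on $\Omega$ for some $\kappa_x>0$. Since $p$ is bounded, $\inf_kk^{2/d}e_k>0$. Apply Theorem \ref{main}.
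\end{proof}

At the other extreme, Theorem \ref{main} gives $a_n\gtrsim e_1/n$, so no non-affine generator has a rate faster than $1/n$. The generators that attain this rate can be described exactly.

\begin{theorem}\label{best}
For every generator, with both sides allowed to be infinite,
\[
\sup_n\;n\,\EE\,\WB(\PP,\hat\PP_n)\asymp\sum_{k=1}^\infty e_k .
\]
For every $d$ there is a strictly convex $\phi\in C^1([0,1]^d)$ such that $\EE\,\WB(\PP,\hat\PP_n)\le C(d,\Lambda)/n$ for all $n$ and all $\Omega\subset[0,1]^d$ and $\PP$ as in Section 2.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, the first claim reduces to $ne_n^*\lesssim\sum_{k\geq1}e_k$. This is clear for $n=1$. For $0<\epsilon\le\frac12$, the laws of $(1-\epsilon)y+\epsilon X$ form an $m$-kernel $\pi$, with $m=\lceil\epsilon^{-d}\rceil$. Put
\[
\eta_\epsilon=\diam(\Omega)\,\EE\big|\nabla\phi((1-\epsilon)X_1+\epsilon X)-\nabla\phi(X_1)\big| .
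\]
Suppose first that $\phi$ is regular, and let $\Gamma$ be as in \eqref{gamma}. By \eqref{dual}, the Lipschitz bound on $g$, and \eqref{trace2},
\begin{align*}
\Gamma(s)&\le\EE B\big(\rho+s(\delta_{Z_1}-\rho),\rho\big)=\int\max_\beta\big[s(u(y)-\PP u)-J\big]\,d\PP(y)\\
&\le s\eta_\epsilon+Cs^2\sum_{k\le m}e_k .
\end{align*}
For fixed $\epsilon$, the first and last expressions are continuous in $\phi\in W^{1,1}$. So the inequality between them holds for every generator. As $\epsilon\to0$ we have $\eta_\epsilon\to0$, by approximating $\nabla\phi$ in $L^1$ with continuous functions. Hence $\Gamma(s)\lesssim s^2\sum_{k\ge1}e_k$, and \eqref{gamma} gives $ne_n^*\lesssim\sum_{k\ge1}e_k$.

For the example, put $\gamma=1/(2d)$ and choose $q\in(0,\frac12)$ with $(q/2)^\gamma+2^{-\gamma}\le1$. Let $\mu$ be the law of a number in $[0,1]$ whose binary digits are iid Bernoulli$(q)$. Its distribution function is continuous and strictly increasing; it is one of the singular functions of \cite{Salem}. Hence
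\[
\phi(x)=\sum_{j=1}^d\int_0^{x_j}\mu([0,\xi])\,d\xi
\]
is strictly convex and $C^1$.

Give a dyadic interval $I$ the weight $|I|\mu(I)$. Splitting $I$ multiplies the weight by $q/2$ and $(1-q)/2$, so it does not increase the sum of the $\gamma$-th powers of the weights. For $0<t<1$, the maximal dyadic intervals of weight at most $t$ partition $[0,1]$. Each has weight more than $qt/2$, so there are at most $(2/(qt))^\gamma$ of them. Their products partition the cube into at most $(2/(qt))^{1/2}$ boxes, and $D_\phi(x,y)\le td$ when $x$ and $y$ lie in the same box.

Let $b_x(t)=\Pr(D_\phi(x,X)\le td)$. This is at least the probability of the box containing $x$, so $\int b_x(t)^{-1}d\PP(x)$ is at most the number of boxes. Since $D_\phi\le d$ on the cube,
\[
\sum_{k\ge1}e_k=d\int_0^1\!\!\int\frac{1-b_x(t)}{b_x(t)}\,d\PP(x)\,dt\le d\int_0^1\Big(\frac2{qt}\Big)^{1/2}dt=2d\sqrt{2/q}. \qedhere
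\]
\end{proof}

\section{Discussion}

\subsection{DRSO and Ambiguity Set}

For a Lipschitz generator, Theorems \ref{main} and \ref{conc} show that the convex set
\[
\mathcal P=\Big\{\QQ:\ \WB(\QQ,\hat\PP_n)\le C\Big(r_n+\frac{M\log(1/\eta)}n\Big)\Big\}
\]
contains $\PP$ with probability at least $1-\eta$.
\begin{itemize}
\item The term $r_n$ cannot be reduced in order. If $nr_n/M\to\infty$, the variance bound shows that the ball of radius $a_n/2$ contains $\PP$ with probability tending to zero.
\item Theorem \ref{worst} and the example in Theorem \ref{best} give radii that do not require the density. The order of the best radius can also be estimated without solving a transport problem. For $n\ge2$, the statistic
\[
\frac1n\sum_{j=1}^n\min_{i\ne j}D_\phi(X_i,X_j)+\frac1{n-1}\sum_{k=1}^{n-1}\min_{i\le k}D_\phi(X_{k+1},X_i)
\]
has mean $r_{n-1}\asymp a_n$. We do not claim a coverage guarantee for this random radius.
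\item As far as the radius is concerned, Theorems \ref{worst} and \ref{best} answer the two questions of \cite{GHY}. Every strictly convex $C^2$ generator has a nonsingular Hessian on some open set, so none improves on the rate of $W_2^2$. Singular generators can reach $1/n$ in every dimension, which is the scale that \cite{GHY} found for parametric models.
\item A rate of $1/n$ could also be produced by raising a distance to a high power, at the price of a higher-order response to perturbations. That does not happen here. For the generator of Theorem \ref{best}, Proposition \ref{geometry}(b) gives
\[
\WB\big(\PP,(1-s)\PP+s\QQ\big)\gtrsim s^2\,\WB(\PP,\QQ),
\]
and $\WB(\PP,\QQ)>0$ for every $\QQ\ne\PP$ on $\Omega$. So a contamination of size $s\gg n^{-1/2}$ in any fixed direction exceeds the sampling error. The shape of the ball changes with $\phi$, however, and a smaller radius need not give a less conservative decision for a particular loss.
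\end{itemize}

\subsection{Distribution Learning}

When $\WB$ is used as a training objective, Theorem \ref{main} and Corollary \ref{two} give the order of its expected value at the true model. They also describe the usual quadratic objective away from the truth. Let $\nu$ be any compactly supported data distribution, with empirical version $\hat\nu_n$, and let $\phi$ be the potential with $\rho_\phi=\nu$. Since $W_2^2(\PP,\nu)=\PP|x|^2+\nu|z|^2-2\MC(\nu)$,
\[
\EE\,W_2^2(\PP,\hat\nu_n)-W_2^2(\PP,\nu)=2\,\EE B(\hat\nu_n,\nu)=2a_n\asymp r_n .
\]
This determines the order of the bias for every target, whether it is smooth, discrete, or concentrated on a manifold or a fractal. If $\nu$ is supported in a ball of radius $L$, the bias is at most $CL\diam(\Omega)\,\epsilon_d(n)$, even when the optimal map is discontinuous.

\subsection{Future Work}

For $\WB(\hat\PP_n,\PP)$, with the sample in the first argument, we have proved only the upper bound. When $\sum_ke_k<\infty$, one expects $n\WB(\PP,\hat\PP_n)$ to converge to a weighted sum of $\chi^2$ variables, but we have not proved a limit law. Our constants grow quickly with $d$, and Proposition \ref{aubin} uses the two-sided bound on the density. It would be interesting to know whether a nearest-neighbor formula holds for all log-concave distributions.

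\end{document}
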